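# Computing Nash Equilibria in Interdependent Security Games with Separable Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized interdependent-security (IDS) games whose transfer probabilities are *separable*: the chance that one agent contaminates another is the sender's infectivity times the receiver's susceptibility. The tractable uniform-transfer games of Kearns and Ortiz and of Chan and Ortiz are the case of equal susceptibilities. We ask whether their good behavior comes from the transfer matrix having rank one.

For games of strategic substitutability (SS), the answer depends on the *total risk*, defined as the largest susceptibility times the sum of the infectivities. If the total risk is at most 1/2, a pure-strategy Nash equilibrium always exists, although best responses can cycle. Deciding whether one exists is NP-complete for total risk below 3, even with only two susceptibility values. With no bound on the total risk, computing a mixed equilibrium to exponential accuracy is PPAD-complete, and it remains PPAD-hard if every agent may misjudge its safety by a factor of two. Inverse-polynomial additive accuracy, however, is attainable in quasi-polynomial time in every separable game. Finally, for even $n$, an $n$-player game of strategic complementarity (SC) whose transfers depend only on the receiver can have $n!/2^n$ or more isolated equilibria.

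## 1 Introduction

In *interdependent security (IDS) games* [1], each agent decides whether to buy protection against a bad event. The event may start with the agent itself or arrive from another agent who is unprotected. In the *$\alpha$-IDS games* of Chan and Ortiz [3], protection also blocks part of the arriving risk. This splits the agents into *SC players*, who invest when the others make them safe enough, and *SS players*, who invest when the others do not.

As an example, consider farmers who trade at one livestock market, each deciding whether to vaccinate a herd. A farmer who sells many animals is more likely to pass a disease on. If the farmers differ only in this respect, then the transfer probability depends only on the sender, and the game has *uniform transfers*. But a farmer who buys many animals is also more likely to catch the disease. The simplest model with both effects gives each farmer an infectivity $\delta_j$ and a susceptibility $\gamma_j$, and lets $j$ contaminate $i$ with probability $\delta_j\gamma_i$. We call such transfers *separable*.

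Uniform transfers are the main tractable case of the model, while arbitrary transfers are hard. Separable transfers look much closer to the former: the graph is complete, and the transfer matrix still has rank one apart from its unused diagonal. *We ask which properties of uniform-transfer games survive when the receivers differ as well as the senders.*

Table 1: Equilibria of $\alpha$-IDS games by transfer structure ($\rho$ is the total risk)

| Problem | Uniform | Separable (this paper) | Arbitrary |
|:--|:--|:--|:--|
| Pure equilibrium, SS | Always exists [5, 6] | Always exists if $\rho\le 1/2$; NP-complete for $\rho<3$ | NP-complete [4] |
| One $\epsilon$-equilibrium, SS | Polynomial time¹ | PPAD-complete for $\epsilon$ in binary; time $(n/\epsilon)^{O(\log(n/\epsilon))}$ | PPAD-hard for a constant $\epsilon$ [4] |
| All equilibria, SC | $O(n^4)$ time [2, 3] | Can number $n!/2^n$ or more | Pure-Nash extension is NP-complete [2, 3] |

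The closest works are those of Kearns and Ortiz [2] and Chan and Ortiz [3], who treat uniform and arbitrary transfers. We know of no work on the separable case. For SS games with arbitrary transfers, NP-hardness and PPAD-hardness follow from Papadimitriou and Peng [4], whose directed best-shot public-goods games are SS games with transfer probabilities in $\{0,1\}$. Those reductions encode the instance in the graph, which a separable game cannot do.

On the positive side, games of substitutes have pure equilibria when all players react to one additive aggregate [5, 6], which covers uniform transfers. They also have them in unweighted congestion games with player-specific payoffs [7], which covers equal infectivities, and in binary-action games on bipartite graphs [8]. Separable games need not have any of these structures. A different notion of rank governs bimatrix games, where rank one is tractable [9] and rank three is PPAD-hard [10].

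Table 1 summarizes our contributions.

- Every separable SS game of total risk at most $1/2$ has a pure equilibrium, for any number of players and any costs. These games need not have a potential, and our proof uses a backward induction instead. For total risk below $3$, deciding existence is NP-complete.
- Computing an $\epsilon$-equilibrium of a separable SS game is PPAD-complete when $\epsilon$ is given in binary. The hard instances have transfer probabilities exponentially close to $1$.
- For any mixture of SC and SS players, an additive $\epsilon$-equilibrium of a separable game can be found in time quasi-polynomial in $n/\epsilon$.
- If transfers depend only on the receiver, an SC game with $2m$ players can have at least $(m!)^2$ isolated equilibria. Polynomial-time enumeration therefore does not survive transposing a uniform transfer matrix.

## 2 Separable $\alpha$-IDS games: preliminaries, model definition, and solution concepts

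We use the notation of [3]. The players are $[n]=\{1,\dots,n\}$, and player $i$ invests with probability $x_i$. It has a loss $L_i>0$, a cost-to-loss ratio $R_i$, a direct risk $p_i$, and a probability $\alpha_i\neq 1-p_i$ that investment fails against a transfer. An unprotected player $j$ contaminates $i$ with probability $q_{ji}$. The *safety* and the *threshold* of player $i$ are

$$s_i(\mathbf x)\equiv\prod_{j\ne i}\bigl[1-(1-x_j)q_{ji}\bigr],\qquad \Delta_i\equiv 1-\frac{R_i-p_i}{1-p_i-\alpha_i}.$$

Investing costs $L_i[R_i+\alpha_i(1-s_i)]$, and not investing costs $L_i[p_i+(1-p_i)(1-s_i)]$. The first cost minus the second is

$$L_i(1-p_i-\alpha_i)(s_i-\Delta_i).$$

Hence an *SS player* ($\alpha_i<1-p_i$) invests if $s_i<\Delta_i$, does not invest if $s_i>\Delta_i$, and is indifferent at equality. An *SC player* ($\alpha_i>1-p_i$) does the reverse. An SS game has only SS players, and an SC game has only SC players.

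Our constructions specify thresholds directly. Any $\Delta_i\in(0,1)$ arises for an SS player from $(p_i,\alpha_i,R_i)=(\frac14,\frac12,\frac{2-\Delta_i}{4})$, and for an SC player from $(\frac14,1,\frac{\Delta_i}{4})$.

**Definition** An $\alpha$-IDS game is *separable* if $q_{ji}=\delta_j\gamma_i$ for all $j\neq i$, where $\delta_j\in(0,1]$ is the *infectivity* of $j$ and $\gamma_i\in(0,1]$ is the *susceptibility* of $i$. Its *total risk* is $\rho\equiv(\max_i\gamma_i)\sum_j\delta_j$.

The total risk is the largest column sum of the transfer matrix with its diagonal filled in. A constant bound on it is natural: the experiments of [3] impose $p_i+\sum_{j\ne i}q_{ji}\le1$.

**Definition** A profile $\mathbf x\in[0,1]^n$ is a *Nash equilibrium (NE)* if every player best-responds. It is a *pure-strategy NE (PSNE)* if also $\mathbf x\in\{0,1\}^n$. A profile is an *$\epsilon$-NE* if every player with $|s_i-\Delta_i|>\epsilon$ best-responds. When all thresholds are positive, it is a *factor-2 NE* if every player with $s_i\notin[\Delta_i/2,2\Delta_i]$ best-responds.

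In an $\epsilon$-NE, every action that $i$ uses costs at most $\epsilon L_i$ more than its best action. We call a player who does not invest *exposed*, and we identify a pure profile with its set of exposed players. Inputs to computational problems are rationals written in binary.

## 3 Computational results for separable $\alpha$-IDS games

We treat pure equilibria first, then the problem of finding one mixed equilibrium, and finally the problem of finding all equilibria.

### 3.1 Finding a PSNE in separable SS $\alpha$-IDS games

With one susceptibility value, a PSNE always exists. A second value changes this.

**Theorem 1** *Deciding whether a separable SS $\alpha$-IDS game has a PSNE is NP-complete, even if $\rho<3$ and every susceptibility is $1$ or $1/16$.*

**Proof** Membership in NP is clear. We reduce from Subset Sum, with positive integers $z_1,\dots,z_m$ and a positive target $T$. Put $z_0=T+1$, $Z=\sum_{i=0}^m z_i$, and $\eta=2^{-12}Z^{-2}$. There are four core players $a,b,c_1,c_2$ and item players $0,\dots,m$.

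**Setting the parameters.**

| Player | $\delta$ | $\gamma$ | $\Delta$ |
|:-:|:-:|:-:|:-:|
| $a$ | $31/32$ | $1$ | $3/16$ |
| $c_1,c_2$ | $1/2$ | $1$ | $3/64$ |
| $b$ | $7/8$ | $1/16$ | $\frac{961}{1024}\bigl(1-\eta(T+\frac12)\bigr)$ |
| item $i$ | $16\eta z_i$ | $1/16$ | $\frac{121}{128}\cdot\frac{961}{1024}\bigl(1-\eta(T-\frac12)\bigr)$ |

The infectivities of the items sum to at most $2^{-8}$, so $\rho<3$. For a set $I$ of items, let $z(I)=\sum_{i\in I}z_i$ and $\pi(I)=\prod_{i\in I}(1-\eta z_i)$. We have $0\le\pi(I)-(1-\eta z(I))\le\eta^2Z^2/2<\eta/4$. So, for every integer $k$,

$$\pi(I)>1-\eta(k+\tfrac12)\ \text{ if } z(I)\le k,\qquad \pi(I)<1-\eta(k+\tfrac12)\ \text{ otherwise.}\tag{1}$$

The safety of $a$ is at most $1/8$ if $b$ is exposed, and at least $(1-2^{-8})/4$ otherwise. So the unique best response of $a$ is the opposite of $b$'s action. The safety of each $c_i$ is at most $1/32$ if $a$ is exposed, and at least $(1-2^{-8})/16$ otherwise. So its unique best response is the opposite of $a$'s action.

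**PSNE $\implies$ subset.** Let $I$ be the set of exposed items at a PSNE. By the previous paragraph, the set of exposed core players is either $\{a\}$ or $\{b,c_1,c_2\}$. In the first case,

$$s_b=\tfrac{962}{1024}\pi(I)\ge\tfrac{962}{1024}(1-2^{-12})>\Delta_b,$$

so $b$ would stop investing. Hence the second case holds, and

$$s_b=\tfrac{961}{1024}\pi(I),\qquad s_i=\tfrac{121}{128}\cdot\tfrac{961}{1024}\pi(I\setminus\{i\})\quad\text{for each item } i.$$

By (1), player $b$ best-responds exactly when $z(I)\le T$, and item $i$ prefers to be exposed exactly when $z(I\setminus\{i\})\le T-1$. The first condition gives $0\notin I$. The second, applied to item $0$, then gives $z(I)\ge T$. Thus $z(I)=T$.

**Subset $\implies$ PSNE.** If $z(I)=T$, the same conditions show that $I\cup\{b,c_1,c_2\}$ is a PSNE. □

#### 3.1.1 Games of low total risk

The reduction exploits a disagreement. Player $b$ finds the pair $c_1,c_2$ more dangerous than $a$, while a player of susceptibility $1$ finds it less dangerous. Such disagreements occur at arbitrarily small total risk, and they rule out a potential function.

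**Proposition 1** *There are four-player separable SS $\alpha$-IDS games of arbitrarily small total risk that have a cycle of strict best responses.*

**Proof** For small $\eta>0$, take players $A,B,C,D$ with $\delta_B=\delta_C=\eta$ and $2\eta-\eta^2<\delta_D<\delta_A<2\eta-\eta^2/2$. Let $\gamma_D=1/2$, and let the other susceptibilities be $1$. Consider the cycle of exposed sets

$$BC\to ABC\to AB\to A\to AD\to D\to BD\to BCD\to BC.$$

Each player joins the set once and leaves it once, and it is strictly safer when it joins than when it leaves. For $B$ and $C$, this follows from $\delta_D<\delta_A$. For $A$ it reads $(1-\eta)^2>1-\delta_D$, and for $D$ it reads $1-\delta_A/2>(1-\eta/2)^2$. Place each threshold strictly between the player's two safety values. □

Nevertheless, low total risk guarantees a pure equilibrium.

**Theorem 2** *Every separable SS $\alpha$-IDS game with $\rho\le1/2$ has a PSNE.*

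Separability is needed here, because the odd directed cycles of [3, Proposition 1] have no PSNE however small their transfer probabilities are. Theorem 1 shows that $1/2$ cannot be replaced by $3$.

We prepare the proof with two lemmas. Rescale so that $\max_i\gamma_i=1$ and $\sum_j\delta_j\le1/2$, and number the players so that $\delta_1\ge\dots\ge\delta_n$. Define the *weight* of player $h$, and its weight *as seen by $j$*, by

$$v_h\equiv-\ln(1-\delta_h),\qquad w_j(h)\equiv v_j\,\frac{\ln(1-\gamma_j\delta_h)}{\ln(1-\gamma_j\delta_j)}.$$

Extend $v$ and $w_j$ additively to sets. Note that $w_j(j)=v_j$.

At an exposed set $S$, the quantity $-\ln s_j$ is a fixed positive multiple of $w_j(S\setminus\{j\})$. So there is a real number $t_j$ such that being exposed is a best response exactly when $w_j(S\setminus\{j\})\le t_j$, and investing is one exactly when $w_j(S\setminus\{j\})\ge t_j$.

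The first lemma says that a player sees the weights close to its own almost correctly.

**Lemma 1 (Distortion Lemma)** *For all $j$ and $h$, we have $|w_j(h)-v_h|\le\frac23\delta_h|v_j-v_h|$. If $h>j$, then $w_j(h)\ge v_h$.*

**Proof** The function $f=-\ln(1-\gamma_ju)$ vanishes at $0$ and is convex in $u$. As a function of $v=-\ln(1-u)$ it is concave, since $df/dv=\gamma_j/(\gamma_j+(1-\gamma_j)e^v)$. Hence $f/u$ is nondecreasing and $f/v$ is nonincreasing. For $\delta_h\le\delta_j$ this gives

$$v_h\le w_j(h)\le\delta_hv_j/\delta_j,$$

and for $\delta_h\ge\delta_j$ both inequalities reverse. In either case, $|w_j(h)-v_h|\le\delta_h|v_j/\delta_j-v_h/\delta_h|$. Finally, for $0<u\le1/2$,

$$0\le\frac{d(v/u)}{dv}=\frac{u-(1-u)v}{u^2}=\sum_{k\ge0}\frac{u^k}{(k+1)(k+2)}\le2-2\ln2<\frac23.\qquad\square$$

We now let the players choose one at a time, heaviest first. A *history* of player $j$ is a set $E\subseteq[j-1]$ of earlier players who chose to be exposed. A *rule* for $j$ assigns an action to each history. For distinct histories $E$ and $F$, put

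$$d_j(E,F)\equiv v_a-v_j,\quad\text{where $a$ is the first player on which $E$ and $F$ differ,}$$

and put $d_j(E,E)=0$. This function is nonnegative and symmetric. It satisfies the triangle inequality, because any third history differs from $E$ or from $F$ on player $a$.

Suppose that rules for players $j+1,\dots,n$ are fixed. Let $X_j(E)$ be the final exposed set if $j$ invests after history $E$ and the later players follow their rules. Let $Y_j(E)$ be the final exposed set if $j$ chooses to be exposed instead. Define

$$e(E,F)\equiv v(Y_j(E))-v(X_j(F))-v_j,\qquad e'(E,F)\equiv w_j(Y_j(E))-w_j(X_j(F))-v_j.$$

We seek a rule for $j$ with two properties.

- **(P1)** At every history, the prescribed action is a best response for $j$ in the final set that results.
- **(P2)** If $j$ is exposed at $E$ and invests at $F$, then $v(Y_j(E))-v(X_j(F))\le v_j+d_j(E,F)/3$.

Property (P1) gives the equilibrium, and (P2) carries the induction. If all players saw the same weights, (P1) would imply (P2) without its last term.

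**Lemma 2 (Comparison Lemma)** *Suppose that the rules of players $j+1,\dots,n$ satisfy (P2). Then, for all histories $E$ and $F$ of $j$,*

1. *$e(E,E)\le0$ and $e'(E,E)\le0$;*
2. *if $e'(E,F)>0$, then $e(E,F)\ge-d_j(E,F)/3$.*

**Proof** Write $Y=Y_j(E)$, $X=X_j(F)$, and $d=d_j(E,F)$. Let $P=\{h>j:h\in Y\setminus X\}$. If $P\ne\emptyset$, let $i=\max P$ and $g=v_j-v_i$. Otherwise let $g=0$.

The difference $e'(E,F)-e(E,F)$ is the sum of $w_j(h)-v_h$ over $Y\setminus X$, minus the same sum over $X\setminus Y$. Lemma 1 bounds the contribution of each player:

- a player $h<j$ contributes at most $\frac23\delta_hd$;
- a player $h\in P$ contributes at most $\frac23\delta_hg$;
- player $j$, and each player $h>j$ in $X\setminus Y$, contributes at most $0$.

Since $\sum_h\delta_h\le1/2$, we obtain

$$e'(E,F)\le e(E,F)+\max(d,g)/3.\tag{2}$$

Suppose that $P\neq\emptyset$. Player $i$ is exposed at the history $Y\cap[i-1]$ and invests at the history $X\cap[i-1]$, and the resulting final sets are $Y$ and $X$. These two histories first differ where $E$ and $F$ do, or on $j$ if $E=F$. Their $d_i$-distance is therefore $d+g$. Property (P2) for player $i$ gives

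$$e(E,F)\le v_i-v_j+(d+g)/3=(d-2g)/3.\tag{3}$$

For part 1, let $E=F$, so that $d=0$. If $P=\emptyset$, then $Y\subseteq X\cup\{j\}$ and both inequalities follow. Otherwise (3) gives $e(E,E)\le-2g/3\le0$, and (2) gives $e'(E,E)\le-g/3\le0$.

For part 2, suppose that $g>d$. Then $P\ne\emptyset$, and (2) and (3) give $e'(E,F)\le(d-g)/3<0$. So $e'(E,F)>0$ forces $g\le d$, and the claim follows from (2). □

**Proof of Theorem 2** We construct rules satisfying (P1) and (P2) for $j=n,n-1,\dots,1$. Fix $j$, and drop the subscript from $X$, $Y$, and $d$.

**The forced histories.** Call a history $E$ *safe* if $w_j(X(E))<t_j$, and *risky* if $w_j(Y(E))>t_j+v_j$. Property (P1) says exactly that $j$ is exposed at every safe history and invests at every risky one. No history is both safe and risky, because $e'(E,E)\le0$.

Let $E$ be safe and $F$ risky. Then $e'(F,E)>0$, so $e(F,E)\ge-d(E,F)/3$ by part 2 of Lemma 2. By the definition of $e$ and part 1 of the lemma,

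$$e(E,F)=e(E,E)+e(F,F)-e(F,E)\le d(E,F)/3.\tag{4}$$

So the choices forced by (P1) are consistent with (P2).

**The remaining histories.** If no history is safe, let $j$ always invest; both properties then hold. Otherwise, following McShane's formula for extending Lipschitz functions [11], define

$$\tau(F)\equiv\max_{E\text{ safe}}\bigl[v(Y(E))-v_j-d(E,F)/3\bigr].$$

By the triangle inequality, $|\tau(E)-\tau(F)|\le d(E,F)/3$ for all histories $E$ and $F$. Let $j$ be exposed at $F$ if $F$ is safe or $v(X(F))<\tau(F)$, and let $j$ invest otherwise.

If $F$ is risky, then it is not safe, and (4) gives $\tau(F)\le v(X(F))$. So $j$ invests at $F$, and (P1) holds.

Now suppose that $j$ is exposed at $E$ and invests at $F$. We claim that $v(Y(E))-v_j\le\tau(E)$. If $E$ is safe, this follows from the definition of $\tau$. If not, part 1 of Lemma 2 gives $v(Y(E))-v_j\le v(X(E))<\tau(E)$. Hence

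$$v(Y(E))-v_j\le\tau(E)\le\tau(F)+d(E,F)/3\le v(X(F))+d(E,F)/3,$$

which is (P2).

**The equilibrium.** Run all $n$ rules from the empty history. By (P1), every player best-responds in the resulting set. □

The construction inspects exponentially many histories. We leave open whether a PSNE can be found in polynomial time when $\rho\le1/2$, and where between $1/2$ and $3$ existence first fails.

### 3.2 Computing one NE in separable $\alpha$-IDS games

#### 3.2.1 Separable SS games are PPAD-complete

Although the matrix $(\delta_j\gamma_i)$ has rank one, the matrix $(-\log(1-\delta_j\gamma_i))$ can have full rank and be well conditioned. We use this to simulate an arbitrary directed graph.

A *threshold game* consists of a loopless directed graph on $[m]$ and a number $t\in(0,1)$. An *$\epsilon_0$-solution* is a vector $\xi\in[0,1]^m$ such that, for every node $l$,

$$\sum_{k\to l}\xi_k>t+\epsilon_0\implies\xi_l\le\epsilon_0,\qquad\sum_{k\to l}\xi_k<t-\epsilon_0\implies\xi_l\ge1-\epsilon_0.$$

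Papadimitriou and Peng [4, Theorem 4.7] prove that finding an $\epsilon_0$-solution is PPAD-hard for some constant $\epsilon_0>0$.

**Theorem 3** *Computing an $\epsilon$-NE of a separable SS $\alpha$-IDS game, with $\epsilon$ given in binary and no bound on $\rho$, is PPAD-complete. Computing a factor-2 NE of such a game is PPAD-hard.*

**Proof** Appendix A proves membership in PPAD. If all thresholds are positive and $\epsilon=\min_i\Delta_i/2$, then every $\epsilon$-NE is a factor-2 NE. So it suffices to reduce threshold games to finding a factor-2 NE. Define the polynomially bounded integers

$$g=\lceil3/\epsilon_0\rceil,\qquad B=4m+4,\qquad W=Bm,\qquad H=4gm^3W,$$

$$U=gH^2,\qquad D=gmH,\qquad \bar N=mU+\lfloor tU\rfloor.$$

Note that $HD=mU$.

**Setting the transfer probabilities.** For $k,l\in[m]$, let

$$\theta_k=1-2^{-Bk},\qquad K_{kl}=-\log_2(1-\theta_k\theta_l).$$

The number $1-\theta_k\theta_l$ lies between $2^{-B\min(k,l)}$ and twice that value. Hence

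$$B\min(k,l)-1\le K_{kl}\le B\min(k,l)\le W.$$

For $\mathbf z\in\mathbb R^m$, we have $\sum_{k,l}\min(k,l)z_kz_l=\sum_k(\sum_{l\ge k}z_l)^2$. This is at least $\|\mathbf z\|_2^2/4$, because each $z_k$ is the difference of two consecutive tail sums. Therefore

$$\mathbf z^\top K\mathbf z\ge(B/4)\|\mathbf z\|_2^2-\|\mathbf z\|_1^2\ge\|\mathbf z\|_2^2.\tag{5}$$

**Setting the players.** Let $\bar G_k=\bar N\sum_lK_{kl}$. A *$(k,l,c)$-player* is an SS player with

$$\gamma=\theta_k,\qquad\delta=\theta_l,\qquad\Delta=2^{Wc-\bar G_k}=2^{Wc}\prod_{h=1}^m(1-\theta_k\theta_h)^{\bar N}.$$

The game has two kinds of players.

- For each node $l$ and each integer $c$ with $-D<c\le D$, there are $H$ copies of the $(l,l,c)$-player.
- For each arc $k\to l$ and each $c\in[H]$, there are $gH$ copies of the $(k,l,c)$-player.

Every threshold is a rational of polynomial length. It lies in $(0,1)$, because $Wc\le HD\le\bar N<\bar G_k$.

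**Reading an equilibrium.** Let $\mathbf x$ be a factor-2 NE. Define

$$G_k=-\sum_j\log_2\bigl[1-(1-x_j)\delta_j\theta_k\bigr],\qquad\zeta_k=(\bar G_k-G_k)/W,$$

where the sum is over all players. Each player contributes an amount in $[0,W]$ to $G_k$. Our proposed solution is

$$\xi_k=\tfrac1H\,\#\{c\in[H]:c<\zeta_k\}.$$

It can be computed in polynomial time, since the test $c<\zeta_k$ compares the rationals $2^{Wc-\bar G_k}$ and $2^{-G_k}$.

For a $(k,l,c)$-player $i$, the value $-\log_2s_i$ is $G_k$ without $i$'s own contribution. Thus

$$W(\zeta_k-c)\le\log_2(s_i/\Delta_i)\le W(\zeta_k-c+1).$$

Since $W>1$, this player is exposed with certainty if $c\le\zeta_k-1$, and invests with certainty if $c\ge\zeta_k+2$. That leaves at most three values of $c$ undecided for each $k$, and so at most $3m^2gH$ undecided players in all.

Let $N_l$ count the $(k,l,c)$-players with $c<\zeta_k$, over all $k$ and $c$. Then

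$$G_k=\sum_lK_{kl}N_l+r_k,\qquad\text{where } |r_k|\le3m^2gHW.$$

Put $a_l=\#\{c\in\mathbb Z:-D<c\le D,\ c<\zeta_l\}-D$ and $z_l=N_l-\bar N$. Counting the two kinds of players, and substituting in the last display, gives

$$z_l=Ha_l+U\sum_{k\to l}\xi_k-\lfloor tU\rfloor,\qquad K\mathbf z=-W\boldsymbol\zeta-\mathbf r.\tag{6}$$

**The counts stay near $\bar N$.** If $\zeta_l>D$, then $Ha_l=mU$, so $z_l>0$. If $\zeta_l<-D$, then $Ha_l=-mU$, so $z_l<0$. In every case, therefore, $-z_l\zeta_l\le D|z_l|$. By (5) and (6),

$$\|\mathbf z\|_2^2\le\mathbf z^\top K\mathbf z\le W(D+3m^2gH)\|\mathbf z\|_1\le4gm^3WH\|\mathbf z\|_2=H^2\|\mathbf z\|_2.$$

So $|z_l|\le H^2$ for every $l$.

**Factor-2 NE $\implies$ $\epsilon_0$-solution.** Note that $\epsilon_0U\ge3H^2$. If $\sum_{k\to l}\xi_k>t+\epsilon_0$, then (6) gives $Ha_l<H^2-3H^2<0$. No positive integer $c$ is then below $\zeta_l$, so $\xi_l=0$.

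If $\sum_{k\to l}\xi_k<t-\epsilon_0$, then (6) gives $Ha_l>-H^2+3H^2-1\ge H^2$. Every $c\in[H]$ is then below $\zeta_l$, so $\xi_l=1$. □

#### 3.2.2 Additive approximation

The thresholds above are exponentially small, so the reduction needs an exponentially small additive error. The next result shows that inverse-polynomial error would not suffice for hardness, unless PPAD has quasi-polynomial algorithms. This separates separable transfers from arbitrary ones, where a constant error is already hard [4].

**Theorem 4** *For $0<\epsilon\le1/2$, an $\epsilon$-NE of any $n$-player separable $\alpha$-IDS game can be computed in time $(n/\epsilon)^{O(\log(n/\epsilon))}$ times a polynomial in the input length.*

The proof, in Appendix B, adapts the moment-matching method that Daskalakis and Papadimitriou [13] developed for anonymous games.

### 3.3 Computing all NE in separable SC $\alpha$-IDS games

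When $q_{ji}=\delta_j$, all NE of an SC game can be computed in $O(n^4)$ time [3]. When $q_{ji}=\gamma_i$, there can be far too many to list.

**Theorem 5** *For every even $n=2m$, there is an $n$-player SC $\alpha$-IDS game with $q_{ji}=\gamma_i$ that has at least $(m!)^2\ge n!/2^n$ isolated, totally mixed NE.*

The equilibria we construct are regular, meaning that the indifference equations have a nonsingular Jacobian. No $n$-player two-action game has more than $n!$ regular totally mixed equilibria [14]. So the count is within a factor $2^n$ of the largest possible.

**Proof** Put $\beta_i=\gamma_i/(1-\gamma_i)$, which can be any positive number. Then

$$s_i=(1-\gamma_i)^{n-1}\prod_{j\ne i}(1+\beta_ix_j).$$

Define $\Phi:\mathbb R^m\to\mathbb R^m$ by $\Phi_i(\mathbf u)=\prod_{j=1}^m(1+iu_j)$. This map is invariant under permutations of the coordinates of $\mathbf u$. It is an invertible affine function of the elementary symmetric polynomials, so its Jacobian is nonsingular wherever the $u_j$ are distinct.

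**Setting the parameters.** Split the players into two groups of $m$, and let $\eta>0$ be small. The $i$-th player of the first group has $\beta=i$, and we write its strategy as $\eta u_i$. The $i$-th player of the second group has $\beta=i/\eta$, and we write its strategy as $y_i$. After absorbing positive constants into the thresholds, the indifference equations become

$$\Phi_i(\mathbf y)\prod_{j\ne i}(1+i\eta u_j)=A_i,\qquad\Phi_i(\mathbf u)\prod_{j\ne i}(y_j+\eta/i)=B_i\qquad(i\in[m]).\tag{7}$$

Fix $\mathbf u^*$ with distinct positive coordinates. Then fix $\mathbf y^*$ with distinct coordinates sufficiently close to $1/2$. Set $A_i=\Phi_i(\mathbf y^*)$ and $B_i=2\Phi_i(\mathbf u^*)\prod_jy_j^*$.

**Counting the solutions.** At $\eta=0$, each of the $m!$ permutations $\mathbf y$ of $\mathbf y^*$ solves the first half of (7). The second half then reads $\Phi_i(\mathbf u)=2y_i\Phi_i(\mathbf u^*)$. Each $2y_i$ is close to $1$, so the inverse function theorem gives a solution near $\mathbf u^*$, with distinct positive coordinates. All $m!$ permutations of that solution are solutions too.

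At each of these $(m!)^2$ points, the Jacobian of (7) is block triangular with nonsingular diagonal blocks. By the implicit function theorem, all of them persist as distinct regular solutions for small $\eta>0$, with $\eta u_i$ and $y_i$ in $(0,1)$. Each is an isolated, totally mixed NE. The thresholds equal the safety values at these equilibria, so they lie in $(0,1)$. □

## Footnotes

¹ Start with every player exposed, and visit the players in decreasing order of $\Delta_i$. Let each one invest if it strictly prefers to. Safety only rises, so those who stay exposed remain content. With uniform transfers, all investors end with the same safety as the last investor, so they are content too.

## A Membership in PPAD

Assume that $\epsilon\le1/2$, and let $\eta=\epsilon/(n+1)$. For an SS game, let $F_i(\mathbf x)$ be the point of $[0,1]$ nearest to $x_i+\Delta_i-s_i(\mathbf x)$. The map $F$ is computable in polynomial time and is $n$-Lipschitz in the maximum norm. For such maps, finding $\mathbf x$ with $\|F(\mathbf x)-\mathbf x\|_\infty\le\eta$ is in PPAD, with $\eta$ given in binary [12].

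At such a point, $s_i<\Delta_i-\eta$ implies $x_i\ge1-\eta$, and $s_i>\Delta_i+\eta$ implies $x_i\le\eta$. Round every coordinate within $\eta$ of $0$ or $1$ to that value. Each safety changes by at most $n\eta$, so the result is an $\epsilon$-NE. □

## B Proof of Theorem 4

Let $J=\lceil4n/\epsilon\rceil$ and $T=\lceil\log_2(16n/\epsilon)\rceil$. Rounding an exact NE to the nearest multiples of $1/J$ preserves its pure strategies and changes each safety by at most $\epsilon/4$. So this grid contains an $(\epsilon/4)$-NE. If $n\le T+1$, we search the whole grid.

**Guessing the largest senders.** Otherwise, write $u_j=\delta_j(1-x_j)$. We guess the $T+1$ players with the largest values of $u_j$, together with their grid strategies. Let $\bar u$ be the least of these values. The other players are restricted to grid strategies with $u_j\le\bar u$. If $\bar u=0$, the profile is determined and we test it directly.

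**Estimating the safeties.** If $\gamma_i\bar u>1/2$, then $s_i\le2^{-T}$, and we estimate $s_i$ by $0$. Otherwise, the guessed players contribute a known factor to $s_i$. The remaining players $j\ne i$ contribute

$$\exp\Bigl(-\sum_{k\ge1}\frac{(\gamma_i\bar u)^k}{k}\sum_j(u_j/\bar u)^k\Bigr).$$

Drop the terms with $k>T$, and round each $(u_j/\bar u)^k$ down to a multiple of $2^{-T}$. The exponent stays nonpositive and changes by at most $2n2^{-T}\le\epsilon/8$.

Let $\mu_k$ be the sum of the rounded $k$-th powers over all unguessed players. From the guess, the vector $\mu=(\mu_1,\dots,\mu_T)$, and player $i$'s own strategy, we can thus compute $s_i$ to within $\epsilon/4$.

**Searching.** There are at most $(n2^T+1)^T$ possible vectors $\mu$. For each guess and each $\mu$, keep for every player, guessed or not, the permitted strategies that satisfy the $(\epsilon/2)$-NE condition at the estimated safety. A dynamic program over the players, whose states are the partial sums of rounded powers, finds kept strategies that produce $\mu$ whenever they exist.

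The $(\epsilon/4)$-NE on the grid passes this test for its own guess and its own $\mu$. Conversely, every profile that passes is a $(3\epsilon/4)$-NE. The numbers of guesses, vectors, and states are all $(n/\epsilon)^{O(T)}$, which gives the stated running time. □
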